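# SiMo: Tuning Every Learning Rate with the Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak's step size uses the optimal loss $f^*$ to remove one learning rate, at no cost and with no initial guess. We determine how far this extends to preconditioners. We first develop SiMo, a **s**cale-**i**nvariant **mo**mentum method that sets one learning rate for each of $m$ blocks, using $O(d)$ memory. On convex problems with interpolation it attains the rate $\chi(\sqrt{\log(2m)/K}+m/K)$, after trimming a constant fraction of the losses in the stochastic case. The constant $\chi$ does not depend on the units of any block, and is at most five times the constant for the best per-block learning rates. We prove that this rate is optimal up to $\sqrt{\log(2m)}$.

We then settle the high-accuracy regime. Given only its optimal value, any convex function on $\mathbb R^d$ can be minimized to accuracy $\varepsilon$ with $O(d^2+d\log(V/\varepsilon))$ queries, and no randomized method does better. Here $V$ is the variation of the function on the smallest box around the starting point that contains a minimizer. No radius, Lipschitz constant or ratio of scales enters the bound, even inside a logarithm. For full-matrix preconditioners we show that no such bound exists, already in dimension two.

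## 1 Introduction

The layers of a model can need very different learning rates, and a grid search over $m$ of them takes exponentially many runs. For a single learning rate, the optimal value makes the search unnecessary. Schaipp et al. (2024) carried this idea over to momentum with MoMo, and proved a rate that needs no other information about the problem. Their MoMo-Adam also uses a preconditioner. However, the optimal value only selects a scalar there, the preconditioner is borrowed from Adam, and their convergence theorem does not cover it.

We ask whether the optimal value can select the preconditioner too. We want what Polyak's step offers for one learning rate: a guarantee that holds uniformly over all choices of units, so that there is no initial scale to get wrong.

### 1.1 The Scale-Free Approach

We minimize $f(x)=\mathbb E_{s\sim\mathcal D}[f(x,s)]$, where each $f(\cdot,s):\mathbb R^d\to\mathbb R$ is convex. As in the analysis of MoMo, we assume interpolation:
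$$f(x^*,s)=\inf_x f(x,s)=f^*\quad\text{for all } s. \tag{1}$$
The *deterministic case* has a single sample, and covers every convex function that attains a known minimum. A query returns a value and a subgradient. After translating, the starting point is $x^1=0$ and $f^*=0$.

Split the variables into blocks $x=(x_1,\dots,x_m)$, such as layers or single coordinates.

**Definition 1.1.** A number $\chi>0$ is a *level* of the problem if there are radii $R_1,\dots,R_m\ge0$ such that

- $\sum_j\|x_j^*\|/R_j\le 1/4$, where $0/0=0$;
- $f(y,s)\le\chi$ for all $s$, whenever $y$ is supported on one block $j$ and $\|y\|\le R_j$.

In the deterministic case, the *variation* is $V(f):=\max\{f(y):|y_i|\le|x_i^*|\text{ for } i=1,\dots,d\}$.

Neither notion changes when blocks are rescaled. Every finite sum has a level, however fast the losses grow.

To interpret $\chi$, suppose the losses are $G_j$-Lipschitz in block $j$, and let $\Gamma:=\sum_jG_j\|x_j^*\|$. With relative learning rates $p_j$, the standard bound for the Polyak step is
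$$\Big(\sum_jp_jG_j^2\Big)^{1/2}\Big(\sum_j\|x_j^*\|^2/p_j\Big)^{1/2}K^{-1/2}.$$
Its infimum over $p$ is $\Gamma/\sqrt K$. Since $f(0,s)\le\Gamma$, the radii $R_j=4\Gamma/G_j$ show that $5\Gamma$ is a level.

The table gives our results in the deterministic case.

| What is unknown | If it were known | Given only $f^*$ |
|---|---|---|
| Scales of $m$ blocks | error $\chi/\sqrt K$ | error $\chi/\sqrt K+m\chi/K$, up to $\sqrt{\log 2m}$ |
| Scales of $d$ coordinates | $\Theta(d\log\frac V\varepsilon)$ queries | $\Theta(d^2+d\log\frac V\varepsilon)$ queries |
| Scales and basis, $d\ge2$ | $\Theta(d\log\frac V\varepsilon)$ queries | no finite bound |

### 1.2 Background and Contributions

**Polyak step sizes.** The step size of Polyak (1969) has been extended to stochastic problems and to momentum (Loizou et al., 2021; Schaipp et al., 2024; Gower et al., 2025). Kunstner et al. (2026) give rates for general mirror maps. All these guarantees are relative to a geometry that the user supplies.

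*Contributions.* SiMo competes with all blockwise scalings at once (Theorem 3.2).

**Learned preconditioners.** Multidimensional backtracking (Kunstner et al., 2023) matches the best diagonal preconditioner within a factor $\sqrt{2d}$ on smooth, strongly convex problems. It starts from a set containing that preconditioner and pays for the logarithm of the set's size. Online scaling methods (Gao et al., 2024; Zhang et al., 2026) learn the preconditioner online and pay the regret of that learner.

*Contributions.* Our bounds contain no search range or initial preconditioner. We find the price of this property (Theorem 5.1) and show that it is unattainable for full matrices (Theorem 5.2).

**Parameter-free learning.** Scale-invariant algorithms exist for linear models when the features are seen before predicting (Ross et al., 2013; Kempka et al., 2019). For general losses, regret bounds need a gradient bound in advance or include a scale-dependent penalty (Cutkosky, 2019; Mhammedi and Koolen, 2020). Without $f^*$, such a penalty is unavoidable in stochastic optimization too (Carmon and Hinder, 2024).

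*Contributions.* We remove the penalty by *pausing* a block for a while whenever its estimated scale changes. The other ingredients of SiMo have precedents. Its step is dual averaging (Nesterov, 2009) with an exponentiated-gradient potential (Kivinen and Warmuth, 1997). Its normalization is related to radial methods (Renegar, 2016; Grimmer, 2018), and its restarts are a doubling trick.

**Cutting planes.** Given a box containing a minimizer, $\Theta(d\log(V/\varepsilon))$ queries are necessary and sufficient, with $V$ the variation on that box (Levin, 1965; Newman, 1965; Nemirovski and Yudin, 1983). Scaling-invariant bounds are known for explicitly given linear programs (Dadush et al., 2020).

*Contributions.* The optimal value can replace the box, at an additive cost of $\Theta(d^2)$ queries (Theorems 4.1 and 5.1). We know of no earlier bound for general convex functions that is uniform over coordinate scalings.

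## 2 Scale-Invariant Momentum Models

### 2.1 What a Linear Model Says About Scales

A query at $x$ with subgradient $g$ gives the model $f(y,s)\ge c+\langle g,y\rangle$, with intercept $c:=f(x,s)-\langle g,x\rangle$. MoMo averages such models. We first use them to bound the unknown radii.

**Lemma 2.1.** If $\chi$ is a level with radii $R_j$, then
$$\langle g,x-x^*\rangle\ge f(x,s)\qquad\text{and}\qquad c+R_j\|g_j\|\le\chi\quad\text{for all }j.$$

*Proof.* Evaluate the model at $x^*$, and maximize it over the ball of radius $R_j$ in block $j$. ∎

Given a guess $v\ge\chi$, the normalized gradient $a:=g/(v+|c|)$ therefore satisfies $R_j\|a_j\|\le1$, wherever the query was made.

### 2.2 Deriving SiMo

We keep a bound $h_j$ on the norms $\|a_j\|$ seen so far, and use $1/h_j$ as the radius of block $j$. We also keep the momentum $\theta$, a sum of normalized gradients. With
$$\Psi(\theta;\eta,h):=\frac1\eta\log\Big(\frac1m\sum_{j=1}^m\cosh t_j\Big),\qquad t_j:=\frac{\eta\|\theta_j\|}{h_j},$$
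the dual averaging step $z=-\frac12\nabla_\theta\Psi$ reads
$$z_j=-\frac{\sinh t_j}{2h_j\sum_i\cosh t_i}\cdot\frac{\theta_j}{\|\theta_j\|}. \tag{2}$$
We set $t_j=0$ and $z_j=0$ when $\theta_j=0$, which will always be the case if $h_j=0$. Note that $\sum_jh_j\|z_j\|\le\frac12$.

The difficulty is that $1/h_j$ may be too large by an arbitrary factor. A query can then be useless, and reveal only that $h_j$ should double. This can happen arbitrarily often. We therefore return the offending block to its starting value until the end of the current epoch of $T$ iterations. Pausing a block costs little while its gradients are far below their final size, and these costs form a geometric series.

Below, $\eta_k:=\sqrt{\log(2m)/k}$ and $B_k:=\sqrt{k\log(2m)}+T$.

**Algorithm 1 (SiMo).** *Input:* epoch length $T\ge2$, by default $4m$. *Initialize:* $\theta=0$, $h=0$, $v=0$, $S=0$. For $k=1,2,\dots$:

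1. If $k\equiv1 \pmod T$, start an epoch by setting $\mathcal P=\emptyset$.
2. Compute $z^k$ by (2) with $\eta=\eta_k$. Set $x_j^k=0$ for $j\in\mathcal P$, and $x_j^k=z_j^k$ otherwise.
3. Query $f_k=f(x^k,s_k)$ and a subgradient $g^k$. Set $c_k=f_k-\langle g^k,x^k\rangle$ and $a^k=g^k/(v+|c_k|)$, with $a^k=0$ if the denominator vanishes.
4. Let $J=\{j:\|a_j^k\|>h_j\}$. For $j\in J$, set $h_j=2\|a_j^k\|$ and add $j$ to $\mathcal P$.
5. If $x_j^k=0$ for all $j\in J$, *accept* the iteration: add $a_j^k$ to $\theta_j$ for each $j\notin\mathcal P$, and add $f_k$ to $S$. Otherwise *reject* it.
6. If $S>2vB_k$, *restart*: set $v=S/B_k$, then reset $\theta$, $h$ and $S$ to zero.

**Remark 2.2 (Complexity and invariance).** An iteration takes one query and $O(d)$ time and memory. Rescaling a block rescales its iterates accordingly and leaves all losses $f_k$ unchanged. Multiplying the losses by a positive constant leaves the iterates unchanged.

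## 3 Convergence Analysis

The restart test is justified by the next lemma. The proofs for this section are in Appendix B.

**Lemma 3.1.** Once $v\ge\chi$ for some level $\chi$, SiMo never restarts again.

**Theorem 3.2.** Let the losses be convex and satisfy (1), and let $\chi$ be any level. For every sequence of samples, SiMo rejects at most $m$ iterations per epoch, and for every $K$,
$$\sum_{k\le K\ \mathrm{accepted}}f(x^k,s_k)\le12\chi\Big(\sqrt{K\log(2m)}+T\Big).$$

For a random variable $Z\ge0$ with quantile function $q$, define the trimmed mean $\mathbb E_\delta[Z]:=\int_0^{1-\delta}q(t)\,dt$.

**Corollary 3.3.**

(a) In the deterministic case, the default $T=4m$ gives, for every $K$,
$$\min_{k\le K}f(x^k)\le24\chi\Big(\sqrt{\tfrac{\log(2m)}K}+\tfrac{4m}K\Big).$$

(b) Let the samples be i.i.d., $\delta\in(0,1)$, $T=\lceil2m/\delta\rceil$ and $K\ge T$. If $\hat x$ is uniform among $x^1,\dots,x^K$ and $s$ is a fresh sample, then
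$$\mathbb E_\delta[f(\hat x,s)]\le12\chi\Big(\sqrt{\tfrac{\log(2m)}K}+\tfrac TK\Big).$$

For Lipschitz losses we may take $\chi=5\Gamma$. Thus, for fixed $\delta$ and $K\gtrsim m^2$, one run is within $O(\sqrt{\log 2m})$ of the bound for the best $m$ learning rates. Trimming cannot be avoided, even for $m=2$ (Proposition 5.3).

## 4 High Accuracy with One Scale per Coordinate

In the deterministic case, two queries can test whether the estimated radius of a coordinate is roughly right. We run the center-of-gravity method on the coordinates that have passed this test, and hold the others at zero. We identify $\mathbb R^J$ with the vectors supported on $J$.

**Algorithm 2.** *Input:* accuracy $\varepsilon$ and a guess $v\ge\varepsilon$. Let $\gamma=\varepsilon/(4v)$ and $\Lambda=2d/\gamma$. *Initialize:* $h=0$, $J=\emptyset$, $\Omega=\{0\}$. Repeat for $d+\lceil3\log(2\Lambda^2)\rceil+1$ epochs:

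1. Set $\Omega'=\Omega$ and do the following $d$ times. Query the centroid $x$ of $\Omega'\subset\mathbb R^J$, and return $x$ if $f(x)\le\varepsilon$. Otherwise set $a=g/(v+|c|)$, replace each $h_j$ by $\max\{h_j,|a_j|\}$, and replace $\Omega'$ by $\{y\in\Omega':\langle a,y-x\rangle\le0\}$.
2. For each $j\notin J$ with $h_j>0$, set $r_j=1/(\Lambda h_j)$ and query $\pm r_je_j$. Coordinate $j$ *passes* if both values are at most $v$.
3. If no coordinate passes, *keep* the epoch by setting $\Omega=\Omega'$. Otherwise discard $\Omega'$ and, for each $j$ that passes, add $j$ to $J$ and replace $\Omega$ by $\Omega\times[-2\Lambda r_j,2\Lambda r_j]$.

**Theorem 4.1.** Let $f:\mathbb R^d\to\mathbb R$ be convex with minimum $0$, and let $V\ge\max\{V(f),\varepsilon\}$. Run Algorithm 2 with $v=\varepsilon\,2^{d2^i}$ for $i=0,1,\dots$ until it returns. This finds $x$ with $f(x)\le\varepsilon$ in $O(d^2+d\log(V/\varepsilon))$ queries.

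The method is not told $V$. The theorem counts queries only, not the cost of computing centroids.

## 5 Lower Bounds

Here an algorithm may be randomized, use unlimited computation, and query anywhere. In the deterministic case its output counts as a query, and an instance includes a rule for selecting subgradients. The proofs are in Appendix C.

**Theorem 5.1.** There is an absolute constant $c_0>0$ such that the following hold for every algorithm, even one that is told $f^*=0$, $\chi$ and $V$.

(a) Fix $K$, $\chi$, and $m$ blocks, one of which has dimension at least $2K$. There is a convex $f$ with level $\chi$ such that, with probability at least $\frac12$, each of the first $K$ queries has value at least
$$c_0\,\chi\min\Big\{1,\ \frac1{\sqrt K}+\frac mK\Big\}.$$

(b) Fix $d$ and $V\ge12\varepsilon$. There is a convex $f$ on $\mathbb R^d$ with $V(f)\le V$ such that, with probability at least $\frac12$, each of the first $c_0(d^2+d\log(V/\varepsilon))$ queries has value above $\varepsilon$.

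In the hard instance, useful coordinates can only be discovered one at a time, and each discovery requires a new search through all the others. The next result shows that the coordinate axes must be given.

**Theorem 5.2.** For every $K$ and every algorithm that knows $f^*=0$, there is a convex $f$ on $\mathbb R^2$ with the following properties. In a suitable basis, $f$ has level $5$ and variation at most $2$. With probability at least $\frac12$, each of the first $K$ queries has value at least $\frac34$.

Two further features of our upper bounds are also necessary.

**Proposition 5.3.** Fix $K$ and an algorithm.

(a) If it knows only that $f^*\ge-1$, there is a convex $f$ on $\mathbb R$ and a level $\chi$ of $f-f^*$ such that, with probability at least $\frac12$, all $K$ queries have $f(x)-f^*\ge\chi/10$.

(b) If it knows $f^*=0$ and sees $K$ i.i.d. samples, there is a problem satisfying (1), with $m=2$ and $\Gamma=1$, on which its output has $\mathbb E f(\hat x)\ge\frac14$.

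## 6 Conclusion

The optimal value suffices to tune a learning rate for every block, uniformly over all units. The price is an additive $m\chi/K$ in the error, or $d^2$ queries at high accuracy. It does not suffice to tune a full matrix.

The hard instances use enormous ratios of scales. This is unavoidable, since knowing every $|x_i^*|$ within a factor $\rho$ lets cutting planes finish in $O(d\log(\rho V/\varepsilon))$ queries. We leave open the $\sqrt{\log 2m}$ gap and the optimal dependence on $\delta$. Our results do not decide whether MoMo-Adam itself converges, and we have not tested SiMo empirically.

## A Auxiliary Lemmas

**Lemma A.1.** The potential $\Psi$ is nondecreasing in $\eta$ and nonincreasing in each $h_j$, and
$$\Psi(\theta;\eta,h)\ge\max_j\|\theta_j\|/h_j-\log(2m)/\eta.$$
If $\|b_j\|\le h_j$ for all $j$ and $z$ is given by (2), then
$$\Psi(\theta+b;\eta,h)\le\Psi(\theta;\eta,h)-2\langle b,z\rangle+\eta/2.$$

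*Proof.* We have $\Psi=\eta^{-1}\log\mathbb E e^{\eta X}$, where $X$ is uniform on the $2m$ numbers $\pm\|\theta_j\|/h_j$. Jensen's inequality gives monotonicity in $\eta$, and keeping only the largest term gives the lower bound. Monotonicity in $h_j$ is clear.

At $\|y\|=r$, the Hessian of $y\mapsto\cosh(\eta\|y\|)$ has eigenvalues $\eta^2\cosh(\eta r)$ and $\eta\sinh(\eta r)/r\le\eta^2\cosh(\eta r)$. Hence $F(\tau)=\sum_j\cosh(\eta\|\theta_j+\tau b_j\|/h_j)$ satisfies $(\log F)''\le F''/F\le\eta^2$. Taylor's theorem gives the last claim. ∎

The lower bounds use two devices. The first is the *wall*
$$\varphi_r(y):=\sup_{\tau\ge2r}\,(2\tau|y|-\tau^2)_+ .$$
It is convex and at most $y^2$. It vanishes for $|y|\le r$ and equals $y^2$ for $|y|\ge2r$. A query far outside the wall therefore does not reveal $r$.

The second is a sequence of *random windows*. Given $n$, $K$ and $Q\ge2$, let $N=4n2^K$ and $W_1=[Q^{-(N+1)^n},1)$. For $t=1,\dots,n$, cut $W_t$ into $N+1$ intervals of equal logarithmic length, and choose $W_{t+1}$ uniformly among the lower $N$. Writing $W_t=[b_t,w_t)$, we have
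$$b_1\le b_t\le b_{n+1}=w_{n+1}/Q,\qquad w_{t+1}\le w_t/2. \tag{3}$$
*Comparing* a number with a window means learning whether it lies below, above or inside it. The last outcome is a *hit*.

**Lemma A.2.** Condition on $W_1,\dots,W_t$. A deterministic procedure that adaptively compares at most $K$ numbers with $W_{t+1}$ scores a hit with probability at most $1/(4n)$.

*Proof.* Until its first hit, the procedure follows a binary tree with fewer than $2^K$ nodes. The number at each node lies in at most one of the $N$ candidates. ∎

## B Proofs for Convergence Analysis

### B.1 Proof of Lemma 3.1

Call the iterations between consecutive restarts a *phase*. Let $\mathcal P_k$ be the paused set after line 4. If iteration $k$ is accepted, let $\tilde a^k$ be $a^k$ with the blocks in $\mathcal P_k$ set to zero. Otherwise let $\tilde a^k=0$. Thus $\theta$ is the sum of the $\tilde a^k$ over the current phase, and $\|\tilde a_j^k\|\le h_j$ for the value of $h_j$ used in line 2.

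In an accepted iteration, $x^k$ vanishes on $\mathcal P_k$ and equals $z^k$ elsewhere. Hence $\langle a^k,x^k\rangle=\langle\tilde a^k,z^k\rangle\le\frac12$. For any $v>0$ this gives
$$0\le f_k=c_k+\langle g^k,x^k\rangle\le c_k+\tfrac12(v+|c_k|). \tag{4}$$
In particular $c_k\ge-v$.

Now fix a phase with $v\ge\chi$ and an iteration $k$ in it. Sums over $i$ run through this phase up to $k$, and $\theta,h$ denote the values after line 5 of iteration $k$.

**Step 1: the radii are large enough.** By Lemma 2.1, $R_j\|a_j^i\|\le1$, so $R_jh_j\le2$. Therefore
$$\sum_jh_j\|x_j^*\|\le\tfrac12. \tag{5}$$

**Step 2: the active blocks.** The potential starts the phase at zero. Within the phase $\eta_i$ decreases and $h$ increases. With $\mu=\max_j\|\theta_j\|/h_j$, Lemma A.1 gives
$$2\sum_i\langle\tilde a^i,z^i\rangle\le\sum_i\frac{\eta_i}2+\frac{\log(2m)}{\eta_k}-\mu\le2\sqrt{k\log(2m)}-\mu.$$
By (5), $-\langle\theta,x^*\rangle\le\mu/2$. Hence
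$$\sum_i\langle\tilde a^i,z^i-x^*\rangle\le\sqrt{k\log(2m)}. \tag{6}$$

**Step 3: the paused blocks.** Suppose $j\in\mathcal P_i$ and $a_j^i\neq0$. Then $h_j$ has been raised within the same epoch and the same phase. This is clear if $j$ was paused during this phase. Otherwise the phase began during this epoch with $h_j=0$, and $a_j^i\ne0$ forces a raise.

An epoch in which $h_j$ is raised contributes at most $T$ terms $\|a_j^i\|$. Each is bounded by the value of $h_j$ at the end of that epoch, or at iteration $k$ if that comes first. These values at least double from one such epoch to the next. Using (5),
$$\sum_i\sum_{j\in\mathcal P_i}\|a_j^i\|\,\|x_j^*\|\le2T\sum_jh_j\|x_j^*\|\le T. \tag{7}$$

**Step 4.** For accepted $i$ we have $-v\le c_i\le\chi\le v$. By Lemma 2.1,
$$\frac{f_i}{2v}\le\langle a^i,x^i-x^*\rangle=\langle\tilde a^i,z^i-x^*\rangle-\sum_{j\in\mathcal P_i}\langle a_j^i,x_j^*\rangle.$$
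Summing and applying (6) and (7) gives $S\le2vB_k$. So there is no restart. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

A rejected iteration pauses a block with $x_j^k\ne0$, which was therefore not paused before. This happens at most $m$ times per epoch.

While $v=0$, the iterate stays at $0$, every iteration is accepted, and the first positive loss causes a restart. That loss is at most $\chi$. While $0<v<\chi$, inequality (4) and $c_k\le\chi$ show that accepted losses are at most $2\chi$.

Suppose a restart at iteration $k$ replaces $v$ by $v'$. The iteration is accepted, because otherwise $S$ has not changed. By Lemma 3.1, $v<\chi$. Thus $S\le2vB_k+2\chi$, and since $B_k\ge2$,
$$2v<v'\le3\chi.$$
The phase that just ended has accepted loss $v'B_k\le v'B_K$. Summing the geometric series, all completed phases contribute at most $6\chi B_K$. The unfinished phase contributes at most $2vB_K\le6\chi B_K$. This proves the theorem.

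If $K\ge T$, at most $m\lceil K/T\rceil\le2mK/T$ iterations are rejected. In part (a) of the corollary, at least half are then accepted, which gives the bound. For $K<4m$ the bound follows from $f(x^1)\le\chi$.

For (b), let $k$ be uniform on $\{1,\dots,K\}$. Each iterate is independent of its own sample, so $f_k$ has the same law as $f(\hat x,s)$. The event $A$ that $k$ is accepted has probability at least $1-\delta$. Therefore $\mathbb E_\delta[f_k]\le\mathbb E[f_k\mathbf 1_A]\le12\chi B_K/K$. ∎

### B.3 Proof of Theorem 4.1

We use Grünbaum's theorem (1960): a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Suppose that $v\ge V$ and that Algorithm 2 does not return.

**Step 1: each cut has a margin.** Let $u=(1-2\gamma)x^*$. At a centroid $x$ we have $f(x)>\varepsilon=4\gamma v$, $c+\langle g,x^*\rangle\le0$ and $c\le f(0)\le v$. Hence
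$$\langle g,x-u\rangle\ge f(x)-2\gamma c>\gamma(4v-2c)\ge\gamma(v+|c|).$$
That is, $\langle a,x-u\rangle>\gamma$.

**Step 2: what the tests show.** Evaluating the model at $\pm x_j^*e_j$ gives $|a_jx_j^*|\le1$, so $h_j|x_j^*|\le1$ at all times.

If $j$ passes, then $|x_j^*|\le1/h_j=\Lambda r_j$. Moreover, evaluating any later model at $\pm r_je_j$ gives $|a_j|r_j\le1$.

If $j$ fails, one of the points $\pm r_je_j$ has value above $V$. So $r_j>|x_j^*|$, which means $h_j|x_j^*|<1/\Lambda$. Consequently, every cut of a kept epoch satisfies $\sum_{j\notin J}|a_jx_j^*|\le d/\Lambda=\gamma/2$.

**Step 3: a small box survives.** Let $U_J=\{y\in\mathbb R^J:|y_j-u_j|\le r_j/\Lambda\text{ for }j\in J\}$. For $y\in U_J$ and any cut of a kept epoch,
$$\langle a,x-y\rangle=\langle a,x-u\rangle+\sum_{j\notin J}a_ju_j+\sum_{j\in J}a_j(u_j-y_j)>\gamma-\frac\gamma2-\frac d\Lambda=0.$$
So the cut is nonzero on $\mathbb R^J$ and preserves $U_J$. Adding a coordinate also preserves the inclusion $U_J\subset\Omega$, because $|u_j|+r_j/\Lambda\le2\Lambda r_j$.

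**Step 4: counting.** The ratio $\mathrm{vol}(\Omega)/\mathrm{vol}(U_J)$ starts at $1$ and never falls below $1$. Each new coordinate multiplies it by $2\Lambda^2$, and each kept epoch multiplies it by at most $(1-1/e)^d$. So at most $3\log(2\Lambda^2)$ epochs are kept. At most $d$ are discarded. This contradicts the number of epochs run.

Thus Algorithm 2 returns whenever $v\ge V$. For any $v$, an epoch uses at most $3d$ queries, so the $i$-th run costs $O(d^22^i)$. The first $i$ with $v\ge V$ satisfies $d2^i\le\max\{d,2\log_2(V/\varepsilon)\}$. Summing over the runs proves the theorem. ∎

## C Proofs of the Lower Bounds

We use finitely supported distributions over instances, so by averaging it suffices to consider deterministic algorithms. Each deterministic instance is a maximum of pieces. The oracle returns a fixed subgradient of the first active piece, in the order written and then by increasing index.

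### C.1 Proof of Theorem 5.1

**Lemma C.1.** Let $m\ge44$, $1\le n\le m/2$ and $K\le mn/44$. There is a random convex $f$ on $\mathbb R^m$, with minimum $0$, level $10n$ and $V(f)\le6$, such that with probability at least $\frac12$ all $K$ queries have value at least $\frac34$.

*Proof.* **Step 1: the instance.** Draw windows with $Q=64mn^2$. Independently, draw distinct indices $j_1,\dots,j_n$ uniformly. Let $C_t=\{1,\dots,m\}\setminus\{j_1,\dots,j_{t-1}\}$. Set $R_{j_t}=w_t/2$, and $R_i=w_{n+1}/2$ for $i\in C_{n+1}$. With $M=20mn/b_1^2$, define
$$q_t(x)=2-\frac tn-\frac{16n}{w_t}\sum_{i\in C_t}x_i,\qquad f(x)=\max\Big\{0,\ \max_{t\le n}q_t(x),\ \max_{i\le m}M\varphi_{R_i}(x_i)\Big\}.$$

Let $x_{j_t}^*=w_t/(8n)$, with all other coordinates zero. Then $f(x^*)=0$ and $\sum_i|x_i^*|/R_i=\frac14$. The walls vanish whenever $|y_i|\le R_i$ for all $i$. Since $R_i\le w_t/2$ for $i\in C_t$, we have $q_t\le2+8n\le10n$ at the points of Definition 1.1. On the box $|y_i|\le|x_i^*|$, (3) gives $q_t\le2+2\sum_{t'\ge t}w_{t'}/w_t\le6$.

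**Step 2: simulating the oracle.** In stage $t$, the values $j_1,\dots,j_{t-1}$ and $W_1,\dots,W_t$ have been disclosed. The only unknown pieces are $q_{t'}$ for $t'>t$ and the walls indexed by $C_t$.

Given a query $x$, let $i$ be the first index in $C_t$ that maximizes $|x_i|$. If $i=j_t$, move to stage $t+1$ and examine the same query again. Completing stage $n$ ends the simulation. If $i\ne j_t$, compare $\xi=|x_i|$ with $W_{t+1}$. A hit also ends the simulation. Two cases remain.

- *Above.* Here $\xi\ge w_{t+1}\ge2R_i$, so wall $i$ equals $M\xi^2\ge1$. It is the first maximal wall in $C_t$. Since $\xi\ge b_1$, for $t'>t$ we have $q_{t'}(x)\le2+16mn\xi/b_1<M\xi^2$.
- *Below.* Here $\xi<w_{n+1}/Q$, so all walls in $C_t$ vanish. Also $|q_{t'}(x)-(2-t'/n)|\le1/(4n)$ for $t'\ge t$. Hence $q_t(x)\ge\frac34$, and $q_t(x)>q_{t'}(x)$ for $t'>t$.

In both cases $f(x)\ge\frac34$. Moreover, the oracle's answer is determined by the disclosed values and the outcome of the comparison.

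**Step 3: the simulation rarely ends.** Conditioning on the indices and applying Lemma A.2 to each stage, a hit has probability at most $\frac14$.

Now condition on the windows. Suppose stage $n$ is completed, with $k_t$ queries answered during stage $t$. By Step 2, the vector $(k_1,\dots,k_n)$ determines the whole simulation, and hence determines $(j_1,\dots,j_n)$. There are $\binom{K+n}n$ such vectors with sum at most $K$, and at least $(m/2)^n$ equally likely index sequences. So stage $n$ is completed with probability at most
$$\Big(\frac{2e(K+n)}{mn}\Big)^n\le\Big(\frac e{11}\Big)^n\le\frac14.\qquad∎$$

The remaining terms are classical (Nemirovski and Yudin, 1983; Braun et al., 2017; Garg et al., 2021). We include a proof because our algorithms know $f^*$ and may query anywhere.

**Lemma C.2.** Draw independent uniform signs $\zeta_{i,t}$ for $1\le i\le r$ and $0\le t<D$. Put $\mu_{i,0}=0$, $\mu_{i,t+1}=\mu_{i,t}-\zeta_{i,t}4^{-t}$, and
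$$f(x)=\max\Big\{0,\ \max_i\max_t\,4^{-t}\big(\zeta_{i,t}(x_i-\mu_{i,t})+\tfrac12\,4^{-t}\big)\Big\}.$$
Then $\min f=0$ and $V(f)\le2$. If $K\le rD/2$, then with probability at least $\frac12$ all $K$ queries have value at least $\frac12\,16^{1-D}$.

*Proof.* At $x_i^*=\mu_{i,D}$ we have $\zeta_{i,t}(x_i^*-\mu_{i,t})\le-\frac23 4^{-t}$, so $f(x^*)=0$. Define the envelope
$$E_{i,t}(x)=4^{-t}\big(|x_i-\mu_{i,t}|+\tfrac12\,4^{-t}\big).$$
It bounds piece $(i,t)$. It strictly exceeds every piece $(i,t')$ with $t'>t$, because $|\mu_{i,t'}-\mu_{i,t}|\le\frac43 4^{-t}$. Taking $t=0$ and using $|x_i^*|\le\frac43$ gives $V(f)\le2$.

To answer a query, consider the first undisclosed sign of each coordinate. Disclose the one with the largest envelope, breaking ties by index. Repeat until the disclosed piece equals its envelope, which we call a *stop*, or until no signs remain. A stop determines the oracle's answer and implies $f(x)\ge\frac12 16^{1-D}$.

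Each disclosure is a stop with conditional probability at least $\frac12$. If one of the $K$ queries ends without a stop, then all $rD$ signs were disclosed with fewer than $K\le rD/2$ stops. By comparison with a binomial variable, this has probability at most $\frac12$. ∎

*Proof of Theorem 5.1.* (a) Apply Lemma C.2 inside the large block, with $D=1$ and $r=2K$. The function is $1$-Lipschitz and $\|x^*\|=\sqrt r$, so $5\sqrt r$ is a level. After multiplying $f$ by a constant, the error is at least $\chi/(15\sqrt K)$.

Next let $n=\lceil44K/m\rceil$. If $m\ge44$ and $n\le m/2$, apply Lemma C.1 to one coordinate of each block. This gives error at least $3\chi/(40n)=\Omega(\chi\min\{1,m/K\})$. In the remaining cases $m/K=O(1/\sqrt K)$, and the first bound suffices.

(b) For $d\ge44$, take Lemma C.1 with $m=d$ and $n=\lfloor d/2\rfloor$, and multiply $f$ by $2\varepsilon$. This forces $\Omega(d^2)$ queries. For any $d$, take Lemma C.2 with $r=d$ and the largest $D$ satisfying $16^{D-1}<V/(4\varepsilon)$, and multiply $f$ by $V/2$. This forces $\Omega(d\log(V/\varepsilon))$ queries, which also covers the $d^2$ term when $d<44$. ∎

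### C.2 Proof of Theorem 5.2

Draw windows with $n=K+1$ and $Q=160n$. Let $\sigma_1=0$ and $\sigma_{t+1}=\sigma_t+w_{t+1}/(20n)$, so that
$$0\le\sigma_{t'}-\sigma_t\le w_{t+1}/20\quad\text{for }t'\ge t. \tag{8}$$
With $y_t=x_2-\sigma_tx_1$ and $M_t=2^{n-t}/b_1^2$, define
$$f(x)=\max\Big\{0,\ 1-x_1,\ M_0\varphi_4(\|x\|_\infty),\ \max_{1\le t\le n}M_t\varphi_{w_{t+1}/2}(y_t)\Big\}.$$
Let $x^*=(1,\sigma_{n+1})$. By (8), $f(\tau x^*)=(1-\tau)_+$ for $|\tau|\le4$. In the basis $(x^*,e_2)$, the radii $(4,0)$ therefore give level $5$, and the variation is $2$.

In stage $t$, the windows $W_1,\dots,W_t$ are disclosed, so $y_t$ and the walls before the $t$-th are known. If $\|x\|_\infty\ge8$, the known piece $M_0\|x\|_\infty^2\ge1$ strictly exceeds all other walls. Otherwise, compare $|y_t|$ with $W_{t+1}$.

- *Above.* Wall $t$ equals $M_ty_t^2\ge1$. By (8), $|y_{t'}|\le1.4|y_t|$ for $t'>t$. Since $1.4^2<2$, all later walls are strictly smaller.
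- *Below.* Move to stage $t+1$ and compare $|y_{t+1}|$ with $W_{t+2}$. If it is above, argue as in the first case. If it is below, then
$$|x_1|\,\frac{w_{t+1}}{20n}=|y_t-y_{t+1}|\le2b_{n+1}.$$
This gives $|x_1|\le40n/Q=\frac14$. With (8), it also gives $|y_{t'}|\le(2n+1)b_{n+1}\le w_{n+1}/2$ for all $t'\ge t$. So every unknown wall vanishes, and $f(x)\ge1-x_1\ge\frac34$.

Unless there is a hit, each answer is therefore determined by the disclosed windows and the comparisons, and has value at least $\frac34$. Each query advances at most one stage, so the stages do not run out. By Lemma A.2, a hit has probability at most $\frac14$. ∎

### C.3 Proof of Proposition 5.3

(a) Draw windows with $n=1$ and $Q=16$. Let $D=w_2/8$ and
$$f(x)=\max\{-x,\ -D,\ 2\varphi_{4D}(x)/b_1^2-1\}.$$
The minimum $-D\ge-1$ is attained at $x=D$, and the radius $4D$ shows that $\chi=5D$ is a level of $f-f^*$.

If $|x|$ is above $W_2$, then $f(x)=\max\{-x,2x^2/b_1^2-1\}\ge1$. If it is below, then $|x|<D/2$ and $f(x)=-x$. In both cases the answer depends only on $x$ and the comparison, and $f(x)-f^*\ge D/2$. Now apply Lemma A.2.

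(b) We hide a large gradient in a rare sample, following Carmon and Hinder (2024). Let $\rho=1/(2K)$ and draw $i\in\{1,2\}$ uniformly. The loss is $(1-x_1-x_2)_+$ with probability $1-\rho$, and $4|x_i|/\rho$ otherwise. The point $e_{3-i}$ satisfies (1), and $\Gamma=1$.

With probability at least $\frac12$ the rare loss is never drawn. On that event the output is independent of $i$. For every $x$, the average of $f(x)$ over $i$ is
$$(1-\rho)(1-x_1-x_2)_++2(|x_1|+|x_2|)\ge\tfrac12.$$
Hence $\mathbb E f(\hat x)\ge\frac14$ for at least one value of $i$. ∎
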